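\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal actuators for the worst-case control energy of completely unstable systems: normal dynamics with one input and symmetric dynamics with at least $n/2$ inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to choose an $n\times m$ input matrix of unit Frobenius norm so that the energy needed to bring the worst unit initial state to the origin, over an infinite horizon, is as small as possible. Chen and Belabbas solved this problem for one input and a positive definite system matrix $A$ with simple spectrum. They left open the cases of several inputs and of non-symmetric $A$.

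For positive definite $A$ and $n/2\le m\le n$, we give the optimal energy in closed form whenever it is finite, and we find all optimal actuators. They assign the ordered eigenmodes to the inputs cyclically. The range of $m$ is sharp: for $2\le m<n/2$, the cyclic design can lose an arbitrarily large factor. For one input, we solve the problem for every completely unstable normal matrix with simple spectrum.

Finally, suppose only that $A+A^\top$ is positive definite. We show that $A$ and $A^\top$ have the same optimal energy, with the roles of actuators and worst-case states exchanged. If moreover there is one input and the spectrum is real and simple, we prove a modal form of the interlacing sign pattern that Chen and Belabbas saw in simulations.
\end{abstract}

\section{Introduction}
Let $1\le m\le n$, and take a linear system with $m$ inputs,
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
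\end{equation}
in which a control is charged its energy $\int_0^\infty\|u(t)\|^2dt$. Throughout, $A$ is \emph{completely unstable}: all its eigenvalues have positive real part. If $(A,B)$ is controllable, the cheapest transfer of $x_0$ to the origin costs $x_0^\top W_A(B)^{-1}x_0$, where
$$
W_A(B):=\int_0^\infty e^{-At}BB^\top e^{-A^\top t}\,dt .
$$
This Gramian is the unique solution $W$ of the Lyapunov equation
\begin{equation}\label{eq:lyap}
AW+WA^\top=BB^\top .
\end{equation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the operator norm, and $\succeq$ for the semidefinite order. Positive definite matrices are understood to be symmetric (or Hermitian).

\medskip\noindent{\bf Problem formulation.}
The designer chooses $B$ with a fixed total gain, and the initial state is then chosen adversarially:
\begin{equation}\label{eq:prob}
\phi_m(A):=\min_{B\in\R^{n\times m},\ \|B\|=1}\ \max_{\|x_0\|=1}\ x_0^\top W_A(B)^{-1}x_0 .
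\end{equation}
The maximum is $+\infty$ when the Gramian is singular. Thus $\phi_m(A)$ is finite exactly when no eigenvalue of $A$ has geometric multiplicity above $m$.

It is convenient to rescale. Call $B$ \emph{feasible} for $A$ if $W_A(B)\succeq I$. By homogeneity,
\begin{equation}\label{eq:scaled}
\phi_m(A)=\min\{\|B\|^2\mid B\in\R^{n\times m}\text{ is feasible for }A\}.
\end{equation}
We call the minimizers of \eqref{eq:scaled} \emph{optimal}. Dividing them by $\sqrt{\phi_m(A)}$ gives the minimizers of \eqref{eq:prob}. The worst-case states of an optimal $B$ are the unit vectors of $\ker(W_A(B)-I)$. We want to find $\phi_m(A)$, the optimal actuators, and their worst-case states.

\citet{CB} did so for $m=1$ and $A$ positive definite with simple spectrum. They proposed non-symmetric matrices and multiple actuators as the next cases.

The closest later work is by \citet{TZ}, who study the same max-min eigenvalue problem on a finite horizon with a bound on the rank of $B$. They determine the small-time order of the optimal value at every rank. For symmetric $A$, they solve the full-rank problem and show that every lower rank is strictly worse. For normal $A$ with simple spectrum and one input, they show that the optimal modal weights are unique on sufficiently short horizons, and expand them to first order. For skew-symmetric $A$, they find the least rank that attains the full-rank value.

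We also mention \citet{GZ}, who optimize an upper bound for the single-input cost, and \citet{PZB} and \citet{Ol}, who bound the smallest eigenvalue of discrete-time Gramians. We know of no earlier exact solution of \eqref{eq:prob} for general positive definite $A$ with $1<m<n$.

\medskip\noindent{\bf Outline of contribution.}
Our principal result, Theorem~\ref{thm:multi}, concerns positive definite $A$ with eigenvalues $\lambda_1\le\cdots\le\lambda_n$. If $m\ge n/2$ and no eigenvalue has multiplicity above $m$, then
$$
\phi_m(A)=2\tr A+16\sum_{i=1}^{n-m}\frac{\lambda_i\lambda_{i+m}(\lambda_i+\lambda_{i+m})}{(\lambda_{i+m}-\lambda_i)^2}.
$$
Up to symmetries, the $i$-th optimal input acts only on the modes $i$ and $i+m$, or on the mode $i$ alone if $i+m>n$. The cyclic assignment of modes to inputs is optimal for all admissible spectra if and only if $m=1$ or $m\ge n/2$.

Theorem~\ref{thm:normal} extends the theorem of Chen and Belabbas to completely unstable normal matrices with simple spectrum. Their alternating signs are replaced by a vector of phases, which a semidefinite program determines. Theorem~\ref{thm:dual} gives the duality between $A$ and $A^\top$ and the single-input sign pattern. It assumes $A+A^\top\succ0$, but not normality.

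Section~2 states the three theorems and then proves them in order. Section~3 is a summary. A matrix lemma needed for Theorem~\ref{thm:multi} is proved in the Appendix.

\section{Solution of the minimax problem for normal and symmetric systems}

We begin with the class of matrices on which our arguments operate.

\begin{Definition}[Accretive matrix]
A real square matrix $A$ is {\bf accretive} if $A+A^\top\succ0$.
\end{Definition}

Accretive matrices are completely unstable, and completely unstable normal matrices are accretive.

\begin{Theorem}\label{thm:dual}
Let $A$ be accretive, with $\phi_m(A)<\infty$.
\begin{enumerate}
\item We have $\phi_m(A^\top)=\phi_m(A)$. Every optimal $B$ for $A$ has rank $m$, and there is an optimal $X$ for $A^\top$ such that
\begin{equation}\label{eq:cross}
\ker(W_A(B)-I)=\ran X,\qquad \ker(W_{A^\top}(X)-I)=\ran B .
\end{equation}
\item Let $m=1$, let $(A,b)$ be controllable, and let $x$ be a worst-case state for $b$. Then the polynomial $x^\top\operatorname{adj}(sI-A)\,b$ has degree $n-1$, and all its roots have negative real part. If $A$ has real eigenvalues $\lambda_1<\cdots<\lambda_n$, with spectral projectors $\Pi_1,\dots,\Pi_n$, then
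\begin{equation}\label{eq:sign}
\sgn(x^\top\Pi_ib)=(-1)^{n-i}\sgn(x^\top b)\ne0 .
\end{equation}
\end{enumerate}
\end{Theorem}

For diagonal $A$ we have $x^\top\Pi_ib=x_ib_i$, so \eqref{eq:sign} is the interlacing pattern of \citet{CB}.

Next, let $A$ be real, normal and completely unstable, with distinct eigenvalues $\lambda_1,\dots,\lambda_n\in\C$. Fix an orthonormal eigenbasis $v_1,\dots,v_n$ with $v_j=\bar v_i$ whenever $\lambda_j=\bar\lambda_i$, and set
$$
\Psi:=\left[\frac1{\lambda_i+\bar\lambda_j}\right]_{ij}.
$$
This is the Gram matrix of the functions $e^{-\lambda_it}$ on $(0,\infty)$, so $\Psi\succ0$.

\begin{Theorem}\label{thm:normal}
For such a normal matrix $A$, the following hold.
\begin{enumerate}
\item The optimal energy is
\begin{equation}\label{eq:sdp}
\phi_1(A)=\min\Big\{\sum_id_i\ \Big|\ d\in\R^n,\ \diag(d)\succeq\Psi^{-1}\Big\}
=\max_{|z_1|=\cdots=|z_n|=1}z^*\Psi^{-1}z .
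\end{equation}
The minimizer $d$ is unique. The maximizer $z\in\C^n$ is unique up to a common phase, and $d_i=\bar z_i(\Psi^{-1}z)_i>0$.
\item A real vector $b$ is optimal if and only if $|v_i^*b|^2=d_i$ for all $i$. The phase of $z$ can be chosen so that $\sigma_*:=\sum_iz_iv_iv_i^*$ is a real orthogonal matrix. The worst-case states of each optimal $b$ are then $\pm\sigma_*b/\|b\|$.
\end{enumerate}
\end{Theorem}

For real eigenvalues in increasing order, the inverse of the Cauchy matrix \citep{Sch} is given by
$$
(\Psi^{-1})_{ij}=(-1)^{i+j}\frac{c_ic_j}{\lambda_i+\lambda_j},\qquad
c_i:=2\lambda_i\prod_{j\ne i}\frac{\lambda_i+\lambda_j}{|\lambda_i-\lambda_j|}.
$$
The maximizer is then $z_i=(-1)^i$, and we recover the theorem of Chen and Belabbas, with the weights
\begin{equation}\label{eq:weights}
d_i=\sum_j\frac{c_ic_j}{\lambda_i+\lambda_j}.
\end{equation}
A single eigenvalue $\mu$ has weight $2\mu$. Two eigenvalues $\mu<\nu$ have weights
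\begin{equation}\label{eq:pair}
\frac{2\mu(\mu+\nu)(\mu+3\nu)}{(\nu-\mu)^2}\quad\text{and}\quad
\frac{2\nu(\mu+\nu)(3\mu+\nu)}{(\nu-\mu)^2},
\end{equation}
whose sum is $2(\mu+\nu)+16h(\mu,\nu)$, where
\begin{equation}\label{eq:h}
h(\mu,\nu):=\frac{\mu\nu(\mu+\nu)}{(\nu-\mu)^2}=\sum_{l\ge0}(2l+1)\,\mu^{l+1}\nu^{-l}.
\end{equation}

Now let $A$ be positive definite, with eigenvalues $\lambda_1\le\cdots\le\lambda_n$. The condition $\phi_m(A)<\infty$ says that $\lambda_i<\lambda_{i+m}$ for $1\le i\le n-m$.

\begin{Definition}[Cyclic design]
Let $A$ be positive definite with $\phi_m(A)<\infty$, and let $v_1,\dots,v_n$ be any real orthonormal basis with $Av_i=\lambda_iv_i$. For $r=1,\dots,m$, let $J_r:=\{r,r+m,r+2m,\dots\}\cap\{1,\dots,n\}$. Compute the weights $(d_i)_{i\in J_r}$ by applying \eqref{eq:weights} to the eigenvalues $(\lambda_i)_{i\in J_r}$ alone. The matrix $B_*$ whose $r$-th column is $\sum_{i\in J_r}\sqrt{d_i}\,v_i$ is a {\bf cyclic design}.
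\end{Definition}

The Gramian of $B_*$ is the direct sum of $m$ optimal single-input Gramians, so $B_*$ is feasible. We can now state the principal result.

\begin{Theorem}\label{thm:multi}
Let $A$ be positive definite, with $\phi_m(A)<\infty$.
\begin{enumerate}
\item If $m\ge n/2$, then
$$
\phi_m(A)=2\tr A+16\sum_{i=1}^{n-m}h(\lambda_i,\lambda_{i+m}).
$$
\item If $m\ge n/2$, the optimal actuators are exactly the matrices $B_*O$, with $B_*$ a cyclic design and $O\in\R^{m\times m}$ orthogonal. The worst-case states of $B_*O$ are the unit vectors in the span of
$$
\sqrt{d_i}\,v_i-\sqrt{d_{i+m}}\,v_{i+m}\quad(1\le i\le n-m),\qquad v_i\quad(n-m<i\le m).
$$
\item If $2\le m<n/2$, the ratio $\|B_*\|^2/\phi_m(A)$ is unbounded as $A$ ranges over the positive definite $n\times n$ matrices with simple spectrum.
\end{enumerate}
\end{Theorem}

Subsections~\ref{ss:dual} and~\ref{ss:normal} prove Theorems~\ref{thm:dual} and~\ref{thm:normal}. Subsection~\ref{ss:split} shows that optimal actuators split into two-dimensional blocks when $A$ has a large eigenspace. Subsection~\ref{ss:proof} reduces Theorem~\ref{thm:multi} to that situation.

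\subsection{Duality and sign patterns of optimal solutions}\label{ss:dual}
Here $A$ is accretive. For any $B$ and $X$ with $n$ rows,
\begin{equation}\label{eq:adj}
\tr X^\top W_A(B)X=\int_0^\infty\|X^\top e^{-At}B\|^2dt=\tr B^\top W_{A^\top}(X)B .
\end{equation}
Call a subspace $\cV\subseteq\R^n$ \emph{admissible} if no complex eigenvector of $A$ is orthogonal to it. By the Hautus test, $\ran X$ is admissible exactly when $(A^\top,X)$ is controllable. In particular, admissibility is an open condition.

The first step reverses the order of play: we prescribe the worst-case states and construct the actuator. The construction is the extremal solution of the positive real lemma \citep{Wi}.

\begin{pro}\label{pro:ric}
Let $\cV$ be admissible, of dimension $m$. There is a feasible $B\in\R^{n\times m}$ with $\ker(W_A(B)-I)=\cV$. Every such $B$ has rank $m$. The matrix $W_A(B)$ is determined by $\cV$ and depends continuously on it.
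\end{pro}

\begin{proof}
Put $S:=A+A^\top$. If $m=n$, the requirement is $BB^\top=S$, and the claim is clear.

Otherwise, choose orthonormal coordinates in which $\cV=\R^m\times\{0\}$, and partition $A$ and $S$ accordingly. We need $W=I+\diag(0,P)$, with $P\succ0$, such that
$$
AW+WA^\top=\begin{bmatrix}S_{11}&S_{12}+A_{12}P\\ S_{21}+PA_{12}^\top&S_{22}+A_{22}P+PA_{22}^\top\end{bmatrix}
$$
is positive semidefinite of rank at most $m$. Since $S_{11}\succ0$, this holds if and only if the Schur complement of $S_{11}$ vanishes, and the rank is then $m$. The condition reads
\begin{equation}\label{eq:are}
FP+PF^\top-PA_{12}^\top S_{11}^{-1}A_{12}P+Q=0,
\end{equation}
where $F:=A_{22}-S_{21}S_{11}^{-1}A_{12}$ and $Q:=S_{22}-S_{21}S_{11}^{-1}S_{12}\succ0$.

If $y$ were an eigenvector of $F$ with $A_{12}y=0$, then $(0,y)$ would be an eigenvector of $A$ orthogonal to $\cV$. Hence $(F^\top,A_{12}^\top)$ is controllable. So \eqref{eq:are} is the Riccati equation of a controllable regulator problem with positive definite weights. Such an equation has exactly one positive semidefinite solution, and that solution is positive definite and stabilizing \citep{LR}.

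Because the solution is stabilizing, the derivative of \eqref{eq:are} with respect to $P$ is an invertible Lyapunov operator. The coordinates can locally be chosen continuously in $\cV$, so the implicit function theorem gives continuity.
\end{proof}

We also evaluate the Lyapunov equation on an eigenspace of the Gramian, a device familiar from the theory of Hankel operators \citep{MPT}.

\begin{lem}\label{lem:mult}
The map $B^\top$ is injective on $\ker(W_A(B)-I)$. Hence this kernel has dimension at most $\rank B$.
\end{lem}

\begin{proof}
If $W_A(B)y=y\neq0$, then \eqref{eq:lyap} gives $\|B^\top y\|^2=y^\top(A+A^\top)y>0$.
\end{proof}

The argument for item 1 below has the same shape as the proof of the ``cross equality'' for worst-case GMRES by \citet{FLT}, who extend results of Zavorin. Proposition~\ref{pro:ric} takes the place of the GMRES step. For $m=1$ and diagonal $A$, \eqref{eq:cross} contains the critical point equations of \citet{CB}.

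\begin{proof}[Proof of Theorem~\ref{thm:dual}]
\emph{Item 1.} The matrices $A$ and $A^\top$ are similar, so $\phi_m(A^\top)<\infty$. Let $X$ be any optimal actuator for $A^\top$. Choose an $m$-dimensional subspace $\cV\supseteq\ran X$. It is admissible, so Proposition~\ref{pro:ric} supplies a corresponding $B$. By \eqref{eq:adj},
$$
\phi_m(A^\top)=\|X\|^2=\tr X^\top W_A(B)X=\tr B^\top W_{A^\top}(X)B\ \ge\ \|B\|^2\ \ge\ \phi_m(A).
$$
The same argument applies with $A$ and $A^\top$ exchanged, so equality holds throughout. Hence $B$ is optimal and $\ran B\subseteq\ker(W_{A^\top}(X)-I)$. By Lemma~\ref{lem:mult},
$$
m=\rank B\le\dim\ker(W_{A^\top}(X)-I)\le\rank X\le m .
$$
So $X$ has rank $m$, and \eqref{eq:cross} holds. This is item 1 for $A^\top$, and item 1 for $A$ follows by symmetry.

\emph{Item 2.} Scale $b$ so that $W:=W_A(b)$ has smallest eigenvalue $1$. Then $Wx=x$. Let
$$
p(s):=x^\top\operatorname{adj}(sI-A)\,b=-\det\begin{bmatrix}sI-A&b\\x^\top&0\end{bmatrix}.
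$$
The coefficient of $s^{n-1}$ is $x^\top b$, which is nonzero by Lemma~\ref{lem:mult}.

If $p(\zeta)=0$, a left null vector of the bordered matrix gives $y\ne0$ and $c\in\C$ with $y^*A=\zeta y^*+cx^\top$ and $y^*b=0$. Since $x^\top(W-I)=0$, equation \eqref{eq:lyap} yields
$$
0=|y^*b|^2=y^*(A+A^\top)y+2(\operatorname{Re}\zeta)\,y^*(W-I)y .
$$
The first term on the right is positive and $W\succeq I$, so $\operatorname{Re}\zeta<0$.

Consequently $p$ has the sign of $x^\top b$ on $(0,\infty)$. If the spectrum is real and simple, the residue of $x^\top(sI-A)^{-1}b$ at $\lambda_i$ is
$$
x^\top\Pi_ib=\frac{p(\lambda_i)}{\prod_{j\ne i}(\lambda_i-\lambda_j)},
$$
and \eqref{eq:sign} follows.
\end{proof}

\subsection{Optimal weights and phases for a normal matrix}\label{ss:normal}
The minimum in \eqref{eq:sdp} is the dual of the semidefinite relaxation of the maximum, a relaxation of the type used for maximum cut \citep{GW}. Such relaxations usually have a gap. Here Lemma~\ref{lem:mult} closes it.

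\begin{proof}[Proof of Theorem~\ref{thm:normal}]
\emph{Step 1: the weights.} Let $D_b:=\diag(v_1^*b,\dots,v_n^*b)$. In the basis $(v_i)$, the Gramian is $D_b\Psi D_b^*$. So $b$ is feasible if and only if $D_b^*D_b\succeq\Psi^{-1}$.

The minimum in \eqref{eq:sdp} is attained, because its feasible set is closed and lies in the positive orthant. In the variables $e_i=1/d_i>0$, the constraint is the convex condition $\diag(e)\preceq\Psi$, and the objective $\sum_i1/e_i$ is strictly convex. Hence the minimizer $d$ is unique.

The permutation exchanging conjugate eigenvalues carries $\Psi$ to $\bar\Psi$. It therefore preserves the feasible set and fixes $d$. So $\sum_i\sqrt{d_i}\,v_i$ is a real vector. It follows that $\phi_1(A)=\sum_id_i$, and that $b$ is optimal exactly when $|v_i^*b|^2=d_i$ for all $i$.

\emph{Step 2: the phases.} Let $b$ be optimal, and put $Z:=\diag(d)-\Psi^{-1}\succeq0$. By minimality, $Z$ is singular. The map
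\begin{equation}\label{eq:iso}
z\mapsto\sum_iz_i(v_i^*b)\,v_i
\end{equation}
is an isomorphism from $\ker Z$ onto the complexification of $\ker(W_A(b)-I)$. By Lemma~\ref{lem:mult}, $\ker Z$ is spanned by one vector $z$.

Suppose that $|z_i|>|z_j|$ for some $i,j$, and pick $\theta>1$ with $|z_i|^2>\theta|z_j|^2$. Add $\epsilon$ to $d_i$ and subtract $\theta\epsilon$ from $d_j$. The simple eigenvalue $0$ of $Z$ then has derivative $(|z_i|^2-\theta|z_j|^2)/\|z\|^2>0$. For small $\epsilon>0$ the new vector is feasible and has a smaller sum, a contradiction. We may therefore scale $z$ so that $|z_i|=1$ for all $i$.

Any $y$ with unimodular entries satisfies
$$
y^*\Psi^{-1}y=\sum_id_i-y^*Zy\le\sum_id_i,
$$
with equality exactly when $y$ is a multiple of $z$. Together with $Zz=0$, this proves item 1.

Finally, choose the phase of $z$ so that its image under \eqref{eq:iso} is real. Then $z_j=\bar z_i$ whenever $\lambda_j=\bar\lambda_i$, so the unitary matrix $\sigma_*$ is real. For every optimal $b$, the image of $z$ under \eqref{eq:iso} is $\sigma_*b$. This proves item 2.
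\end{proof}

\begin{rem}
Theorem~\ref{thm:normal} also holds on each finite horizon $T$, with $\Psi_{ij}=\int_0^Te^{-(\lambda_i+\bar\lambda_j)t}dt$. The only change is that the identity in Lemma~\ref{lem:mult} becomes
$$
\|B^\top y\|^2=y^\top(A+A^\top)y+\|B^\top e^{-A^\top T}y\|^2 .
$$
For finite $T$, Step 1 uses nothing about the real parts of the eigenvalues. So for every real normal matrix with simple spectrum, the optimal weights are unique on all finite horizons. \citet[Proposition~2.6]{TZ} prove this for short horizons.
\end{rem}

\subsection{Splitting of optimal solutions into planes}\label{ss:split}
In this subsection $A$ is positive definite, $\phi_m(A)<\infty$, and $k:=n-m\ge1$. We prove the following.

\begin{pro}\label{pro:split}
Suppose that $A$ has an eigenvalue $\tau$ of multiplicity at least $2k+1$, and let $B$ be optimal. Then there are orthonormal eigenvectors $f_1,g_1,\dots,f_k,g_k$ of $A$, with $Af_j=\mu_jf_j$, $Ag_j=\nu_jg_j$ and $\mu_j<\nu_j$, such that
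\begin{equation}\label{eq:split}
BB^\top=2A\Pi+\sum_{j=1}^kb_jb_j^\top,\qquad b_j=\sqrt{d_j'}\,f_j+\sqrt{d_j''}\,g_j .
\end{equation}
Here $d_j',d_j''$ are the weights \eqref{eq:pair} of the pair $(\mu_j,\nu_j)$, and $\Pi$ is the orthogonal projector onto the complement of these $2k$ vectors. In particular,
$$
\|B\|^2=2\tr A+16\sum_{j=1}^k h(\mu_j,\nu_j).
$$
Moreover, all the $f_j$ and $g_j$ lie in $\ran(W_A(B)-I)+\ker B^\top$.
\end{pro}

The plan is to show that two $k\times k$ matrices commute at an optimum, so that the problem falls apart into planes. \citet{BW} and \citet{Kn} reduce a different extremal problem, on the efficiency of least squares, to pairs of eigenvalues in this spirit. Our argument also needs a second-order condition, which the eigenvalue $\tau$ provides.

Let $X$ be the partner of $B$ given by Theorem~\ref{thm:dual}. By \eqref{eq:cross}, there are $U,V\in\R^{n\times k}$ of rank $k$ with
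$$
W_A(B)=I+2UU^\top,\quad W_A(X)=I+2VV^\top,\quad X^\top U=0,\quad B^\top V=0 .
$$
Equation \eqref{eq:lyap} then gives
\begin{equation}\label{eq:BB}
BB^\top=2(A+AUU^\top+UU^\top A),\qquad XX^\top=2(A+AVV^\top+VV^\top A).
\end{equation}
Define
$$
M:=U^\top V,\qquad K:=-U^\top AV .
$$
Multiplying the two identities \eqref{eq:BB} on the right by $V$ and by $U$, respectively, we obtain
\begin{equation}\label{eq:UV}
A(V+UM)=UK,\qquad A(U+VM^\top)=VK^\top .
\end{equation}
Multiplying these on the left by $V^\top$ and by $U^\top$, respectively, we obtain
\begin{equation}\label{eq:forms}
V^\top AV=K^\top M+M^\top K,\qquad U^\top AU=MK^\top+KM^\top .
\end{equation}
Since $V^\top AV\succ0$, the matrix $K$ is invertible. We may replace $V$ by $VO$ for any orthogonal $O$, which replaces $K$ by $KO$. By the polar decomposition, \emph{we assume from now on that $K$ is positive definite}.

\begin{lem}\label{lem:gamma}
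The matrix $\Gamma:=MM^\top K+MKM+KM^\top M$ is symmetric and commutes with $K$.
\end{lem}

\begin{proof}
Multiply the equations \eqref{eq:UV} on the left by $U^\top$ and by $V^\top$, respectively, and use \eqref{eq:forms}:
\begin{equation}\label{eq:gram}
(I+U^\top U)K=(MK+KM^\top)M,\qquad (I+V^\top V)K=(KM+M^\top K)M^\top .
\end{equation}
So the symmetric matrices $N_1:=I+U^\top U+MM^\top$ and $N_2:=I+V^\top V+M^\top M$ satisfy $N_1K=\Gamma$ and $N_2K=\Gamma^\top$. Therefore $N_1K=KN_2$ and $KN_1=N_2K$, and
$$
N_1K^2=KN_2K=K^2N_1 .
$$
As $K\succ0$, the matrix $N_1$ commutes with $K$. Both claims follow from $\Gamma=N_1K$.
\end{proof}

\begin{lem}\label{lem:sing}
All singular values of $M$ are greater than $1$.
\end{lem}

\begin{proof}
Suppose not. The smallest singular value of $tK-M$ tends to infinity as $t\to-\infty$, so it equals $1$ for some $t\le0$. Take unit vectors $u,w$ with $(tK-M)w=u$ and $(tK-M^\top)u=w$. With $p:=Kw$ and $q:=Ku$, these equations read
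$$
u+Mw=tp,\qquad w+M^\top u=tq .
$$
By \eqref{eq:UV},
$$
Up+Vq=A\big(U(u+Mw)+V(w+M^\top u)\big)=tA(Up+Vq).
$$
Since $I-tA\succ0$, we get $Up=-Vq$. Call this vector $y$. Then $q^\top Kp=y^\top Ay$ and $q^\top M^\top p=-\|y\|^2$.

Applying $U^\top A$ to $Up+Vq=0$ gives $(MK+KM^\top)p=Kq$. Take the inner product with $u$:
$$
\|q\|^2=(tq-w)^\top Kp+q^\top M^\top p=t\,y^\top Ay-\|p\|^2-\|y\|^2<0 .
$$
This is absurd.
\end{proof}

The next lemma is the second-order condition. It is the only place where the multiplicity of $\tau$ is used.

\begin{lem}\label{lem:second}
We have $\|M-K/\tau\|_2\le1$.
\end{lem}

\begin{proof}
There is a unit vector $e$ with $Ae=\tau e$ and $U^\top e=V^\top e=0$. By \eqref{eq:BB}, $\|X^\top e\|^2=\|B^\top e\|^2=2\tau$.

Fix $u\in\R^k$, and put $U_\epsilon:=U+\epsilon eu^\top$. For small $\epsilon$, the subspace $(\ran U_\epsilon)^\perp$ is close to $\ran X$, and hence admissible. Proposition~\ref{pro:ric} gives a feasible $B_\epsilon\in\R^{n\times m}$ with
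$$
W_\epsilon:=W_A(B_\epsilon)=I+2U_\epsilon C_\epsilon U_\epsilon^\top
$$
for some $C_\epsilon\succ0$. Its uniqueness and continuity statements show that $W_\epsilon\to W_A(B)$, so $C_\epsilon\to I$ as $\epsilon\to0$.

Apply \eqref{eq:adj} to $B_\epsilon$ and $X$. Since $X^\top U_\epsilon=\epsilon X^\top eu^\top$, we find
$$
\|B_\epsilon\|^2+2\|V^\top B_\epsilon\|^2=\|X\|^2+4\tau\epsilon^2\|u\|^2+o(\epsilon^2).
$$
Now $\|B_\epsilon\|^2\ge\phi_m(A)=\|X\|^2$, so
\begin{equation}\label{eq:small}
\|V^\top B_\epsilon\|^2\le2\tau\epsilon^2\|u\|^2+o(\epsilon^2).
\end{equation}
On the other hand, $W_\epsilon e=e+2\epsilon Uu+o(\epsilon)$. So \eqref{eq:lyap} gives
$$
V^\top B_\epsilon B_\epsilon^\top e=V^\top(A+\tau I)W_\epsilon e=2\epsilon(\tau M^\top-K)u+o(\epsilon).
$$
The left side has norm at most $\|V^\top B_\epsilon\|\,\|B_\epsilon^\top e\|$, and $\|B_\epsilon^\top e\|^2\to2\tau$. Using \eqref{eq:small} and letting $\epsilon\to0$, we obtain $\|(\tau M^\top-K)u\|\le\tau\|u\|$.
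\end{proof}

These three properties are rigid. The following statement about matrices is proved in the Appendix.

\begin{lem}\label{lem:rigid}
Let $M,K\in\R^{k\times k}$, with $K\succ0$. Suppose that
\begin{enumerate}
\item[(a)] $MM^\top K+MKM+KM^\top M$ is symmetric and commutes with $K$;
\item[(b)] $(M+M^\top)K+K(M+M^\top)\succ0$;
\item[(c)] all singular values of $M$ exceed $1$, and $\|M-K\|_2\le1$.
\end{enumerate}
Then $M$ is symmetric, $M\succ I$, and $MK=KM$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{pro:split}]
We apply Lemma~\ref{lem:rigid} to $M$ and $K/\tau$. Hypothesis (a) is Lemma~\ref{lem:gamma}. Hypothesis (b) follows by adding the two identities \eqref{eq:forms}. Hypothesis (c) is Lemmas~\ref{lem:sing} and~\ref{lem:second}.

After multiplying $U$ and $V$ on the right by the same orthogonal matrix, we have $M=\diag(\alpha_j)$ and $K=\diag(\beta_j)$, with $\alpha_j>1$ and $\beta_j>0$. By \eqref{eq:gram}, $U^\top U=V^\top V=2M^2-I$.

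Let $U_j,V_j$ denote the columns of $U,V$. The $2k$ vectors $U_j\pm V_j$ are then mutually orthogonal, and
$$
\|U_j\pm V_j\|^2=2(2\alpha_j\mp1)(\alpha_j\pm1)>0 .
$$
Adding and subtracting the equations \eqref{eq:UV} gives
$$
(\alpha_j\pm1)A(U_j\pm V_j)=\beta_j(U_j\pm V_j).
$$
Let $f_j$ and $g_j$ be the normalizations of $U_j+V_j$ and $U_j-V_j$. They lie in $\ran U+\ran V$, which proves the last assertion. Their eigenvalues are $\mu_j=\beta_j/(\alpha_j+1)$ and $\nu_j=\beta_j/(\alpha_j-1)$. Thus $\mu_j<\nu_j$ and $\alpha_j=(\nu_j+\mu_j)/(\nu_j-\mu_j)$.

Since $U_j$ lies in the plane of $f_j$ and $g_j$, the matrix $BB^\top$ in \eqref{eq:BB} is block diagonal with respect to these planes and their orthogonal complement. It equals $2A$ on the complement. In the basis $(f_j,g_j)$, with the index $j$ omitted, its $j$-th block is
$$
\begin{bmatrix}2\mu\alpha(2\alpha+1)&(\mu+\nu)\sqrt{(4\alpha^2-1)(\alpha^2-1)}\\
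(\mu+\nu)\sqrt{(4\alpha^2-1)(\alpha^2-1)}&2\nu\alpha(2\alpha-1)\end{bmatrix}.
$$
The diagonal entries are the weights \eqref{eq:pair}. The determinant vanishes, because $(\mu+\nu)^2(\alpha^2-1)=4\mu\nu\alpha^2$. So the block is $b_jb_j^\top$, and \eqref{eq:split} holds.
\end{proof}

\subsection{Analysis and proof of Theorem~\ref{thm:multi}}\label{ss:proof}
To create the large eigenspace, we append auxiliary modes to the system, together with one new input for each. When $m\ge n/2$, these modes can be placed in the middle of the spectrum, where they do not affect the sum in the claimed formula.

\begin{proof}[Proof of items 1 and 2]
If $m=n$, Theorem~\ref{thm:dual} gives $W_A(B)=I$ for every optimal $B$. Then $BB^\top=2A$, and both items follow.

Let now $1\le k=n-m\le m$, and put $h_*:=\sum_{i=1}^kh(\lambda_i,\lambda_{i+m})$. A cyclic design consists of $k$ pairs and $m-k$ single modes. Hence
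\begin{equation}\label{eq:upper}
\phi_m(A)\le\|B_*\|^2=2\tr A+16h_* .
\end{equation}

Set $\tau:=\lambda_k$, $\hat A:=A\oplus\tau I_{2k+1}$ and $\hat m:=m+2k+1$. The size of $\hat A$ exceeds $\hat m$ by $k$. Since $\lambda_k\le\lambda_{m+1}$, the $k$ smallest eigenvalues of $\hat A$ are $\lambda_1,\dots,\lambda_k$, and the $k$ largest are $\lambda_{m+1},\dots,\lambda_n$. If $B$ is feasible for $A$, then $B\oplus\sqrt{2\tau}\,I_{2k+1}$ is feasible for $\hat A$. So
\begin{equation}\label{eq:pad}
\phi_{\hat m}(\hat A)-2\tr\hat A\le\phi_m(A)-2\tr A .
\end{equation}

Apply Proposition~\ref{pro:split} to any optimal actuator for $\hat A$. The left side of \eqref{eq:pad} then equals $16\sum_jh(\mu_j,\nu_j)$. Let $\mu_{(j)}$ and $\nu_{(j)}$ be the increasing rearrangements of the $\mu_j$ and of the $\nu_j$. These eigenvalues belong to orthonormal eigenvectors, so $\mu_{(j)}\ge\lambda_j$ and $\nu_{(j)}\le\lambda_{m+j}$. For each $l\ge0$, the rearrangement inequality gives
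\begin{equation}\label{eq:rearr}
\sum_j\mu_j^{l+1}\nu_j^{-l}\ \ge\ \sum_j\mu_{(j)}^{l+1}\nu_{(j)}^{-l}\ \ge\ \sum_j\lambda_j^{l+1}\lambda_{m+j}^{-l}.
\end{equation}
By \eqref{eq:h}, $\sum_jh(\mu_j,\nu_j)\ge h_*$. It follows that \eqref{eq:upper}, \eqref{eq:pad} and \eqref{eq:rearr} are all equalities. This proves item 1, and shows that every $B_*O$ is optimal.

Conversely, let $B$ be optimal for $A$. By equality in \eqref{eq:pad}, $\hat B:=B\oplus\sqrt{2\tau}\,I_{2k+1}$ is optimal for $\hat A$, so the preceding paragraph applies to it. Both $\ran(W_{\hat A}(\hat B)-I)$ and $\ker\hat B^\top$ lie in $\R^n\oplus\{0\}$. Hence so do the vectors $f_j,g_j$, and \eqref{eq:split} holds for $A$ and $B$ themselves.

Consider \eqref{eq:rearr} with $l=1$. Equality on the right forces $\mu_{(j)}=\lambda_j$ and $\nu_{(j)}=\lambda_{m+j}$. Equality on the left excludes indices with $\mu_i<\mu_j$ and $\nu_i>\nu_j$. After relabeling, $(\mu_j,\nu_j)=(\lambda_j,\lambda_{m+j})$.

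Put $v_j:=f_j$ and $v_{m+j}:=g_j$ for $j\le k$, and complete these to an ordered orthonormal eigenbasis of $A$. Then \eqref{eq:split} says that $BB^\top=B_*B_*^\top$ for the cyclic design in this basis. So $B=B_*O$ with $O$ orthogonal. The worst-case states are found by applying Theorem~\ref{thm:normal} to each block.
\end{proof}

\begin{proof}[Proof of item 3]
For a finite set $\Lambda$ of distinct positive numbers, let $\Phi(\Lambda)$ be the sum of its weights \eqref{eq:weights}. Any partition of the spectrum into $m$ such sets gives a feasible actuator. Its squared norm is the sum of the corresponding values of $\Phi$.

First let $n=2m+1$. Fix $1<a<c$, let $\delta>0$ be small, and take the spectrum
$$
\underbrace{1,\dots,1}_{m},\quad 1+\delta,\quad\underbrace{a,\dots,a}_{m-1},\quad c .
$$
The cyclic classes are $\{1,1+\delta,c\}$ and $m-1\ge1$ copies of $\{1,a\}$. A competing partition moves $c$ into one of the classes $\{1,a\}$. As $\delta\to0$, formula \eqref{eq:weights} gives
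$$
\Phi(\{1,1+\delta\})\sim\frac{32}{\delta^2},\qquad
\Phi(\{1,1+\delta,c\})\sim\frac{32}{\delta^2}\Big(\frac{c+1}{c-1}\Big)^2 .
$$
The other classes do not depend on $\delta$. So the ratio of the cyclic cost to the competing cost tends to $(c+1)^2/(c-1)^2$. This is arbitrarily large for $c$ near $1$.

If $n>2m+1$, add the eigenvalues $\epsilon,\epsilon^2,\dots,\epsilon^{n-2m-1}$, and assign them cyclically in both partitions. The cyclic grouping of the old eigenvalues is unchanged. As $\epsilon\to0$, each new eigenvalue has $c_i=O(\lambda_i)$, so every term of \eqref{eq:weights} involving it tends to zero. The numbers $c_i$ of the old eigenvalues tend to their former values. Hence both costs tend to their former values.

Finally, both costs are continuous in the ordered eigenvalues. A small perturbation therefore makes the spectrum simple and changes the ratio arbitrarily little.
\end{proof}

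\section{Summary}
We extended the theorem of Chen and Belabbas in the two directions they proposed. For positive definite $A$ and at least $n/2$ inputs, the optimal worst-case energy has a closed form, and the optimal actuators are the cyclic designs. For one input and a completely unstable normal matrix with simple spectrum, a single vector of phases determines the value, the optimal actuators and the worst-case states. For all accretive matrices, the problems for $A$ and $A^\top$ are dual to each other.

We have not determined the optimal value for positive definite $A$ when $2\le m<n/2$, where the cyclic design can fail. Nor have we determined it for non-normal $A$.

\section*{Appendix}
This appendix contains the proof of Lemma~\ref{lem:rigid}. Let $\Gamma$ be the matrix in (a), and let $\langle Y,Z\rangle:=\tr Y^\top Z$. Write $M=H+\Omega$, with $H$ symmetric and $\Omega$ skew-symmetric, and put $G:=H-K$. Evaluating (b) on the eigenvectors of $H$ shows that $H\succ0$.

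\emph{Step 1: two order relations.} By (c),
$$
H^2+\Omega^\top\Omega=\tfrac12(M^\top M+MM^\top)\succ I .
$$
The same identity for $M-K=G+\Omega$ gives $G^2+\Omega^\top\Omega\preceq I$. So $R:=(I-\Omega^\top\Omega)^{1/2}$ is well defined, commutes with $\Omega$, and satisfies $G^2\preceq R^2\prec H^2$. The square root is operator monotone, so $G\preceq(G^2)^{1/2}\preceq R\prec H$. Thus
$$
E:=H-R\succ0,\qquad L:=R-G\succeq0,\qquad K=E+L .
$$
Moreover,
\begin{equation}\label{eq:L}
L^2=R^2-RG-GR+G^2\preceq 2R^2-RG-GR=RL+LR .
\end{equation}

\emph{Step 2: $M$ is symmetric.} On symmetric matrices, define
$$
\omega(Y,Z):=2\langle Y\Omega,Z\Omega\rangle-\langle Y\Omega,\Omega Z\rangle .
$$
Since $(Y\Omega)^\top=-\Omega Y$, this bilinear form is symmetric. It has three further properties.
\begin{enumerate}
\item[(i)] $\omega(Y,Y)\ge\|Y\Omega\|^2$, by the Cauchy--Schwarz inequality.
\item[(ii)] $\omega(Y,Y)\le2\|Y\Omega\|^2$ if $Y\succeq0$, because then $\tr(\Omega^\top Y\Omega Y)\ge0$.
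\item[(iii)] $\omega(Y,R)=\langle Y\Omega,R\Omega\rangle=\tr(YR\Omega\Omega^\top)$. This is nonnegative if $Y\succeq0$, because $R\Omega\Omega^\top\succeq0$.
\end{enumerate}
By (ii), \eqref{eq:L} and (iii),
\begin{equation}\label{eq:LL}
\omega(L,L)\le2\tr(\Omega^\top L^2\Omega)\le4\,\omega(L,R).
\end{equation}
Expanding $\Gamma$, we find
$$
\tfrac12(\Gamma-\Gamma^\top)=\Omega(HK+KH)+(HK+KH)\Omega-H\Omega K-K\Omega H .
$$
The inner product of the right side with $\Omega$ is $2\,\omega(H,K)$, and it vanishes by (a). Using (i), (iii) and \eqref{eq:LL}, we obtain
\begin{align*}
0&=\omega(R+E,\,E+L)\\
&=\omega(E,R)+\omega\big(E+\tfrac12L,\,E+\tfrac12L\big)+\big(\omega(L,R)-\tfrac14\omega(L,L)\big)\\
&\ge\big\|(E+\tfrac12L)\Omega\big\|^2 .
\end{align*}
As $E+\frac12L\succ0$, we conclude that $\Omega=0$. Hence $M=H\succ R=I$.

\emph{Step 3: $M$ commutes with $K$.} Put $C:=MK-KM$ and $P:=MK+KM$. By (b), $P\succ0$. Now $\Gamma=M^2K+MKM+KM^2$, so (a) gives
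$$
0=\Gamma K-K\Gamma=MCK+KCM+CP+PC .
$$
Taking the inner product with $C$,
$$
0=\|M^{1/2}CK^{1/2}\|^2+\|K^{1/2}CM^{1/2}\|^2+\|CP^{1/2}\|^2+\|P^{1/2}C\|^2 .
$$
Therefore $C=0$. \hfill$\square$

\end{document}
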